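\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ob}{\overline\Omega}
\newtheorem{Th}{Theorem}
\newtheorem{Pp}{Proposition}
\newtheorem{Lm}{Lemma}
\newtheorem{Cr}{Corollary}

\begin{document}

\title{Log-normal continuous cascades: short proofs of the aggregation and estimation theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bacry, Kozhemyak and Muzy showed that, when the intermittency coefficient $\lambda^2$ tends to zero, the rescaled logarithms of the masses of a log-normal continuous cascade become jointly Gaussian, in law and in the sense of all moments. We give a short proof of this theorem. It consists of a second moment computation, Jensen's inequality and the Gaussian Poincar\'e inequality. It needs no combinatorics and no prior information on negative moments. The convergence is obtained in every $L^p$, with a rate for the moments. We then use the Poincar\'e inequality to prove the consistency theorem of the same authors for the high frequency estimator of $\lambda^2$, and we improve their variance bound from $O(\ln N/N)$ to $O(1/N)$.
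\end{abstract}

\section{Introduction}

Turbulent dissipation and financial volatility come in bursts whose statistics change with the scale of observation. Multiplicative cascades \cite{Man74} are the classical models of this behavior. Their stationary, continuous versions \cite{MDB00,BarMan02,BM03} belong, in the log-normal case, to Kahane's Gaussian multiplicative chaos \cite{Kah85}. Such a cascade is a random measure $M$ with two parameters, an integral scale $T$ and an intermittency coefficient $\lambda^2$. The latter is small in applications.

The central result of Bacry, Kozhemyak and Muzy \cite[Theorems 2 and 3]{BKM} is the approximation
\[
\ln\frac{M(I)}{|I|}\approx 2\lambda\,\frac{\Omega(I)}{|I|}\qquad(\lambda\to0),
\]
where $\Omega$ is an explicit Gaussian process. It holds jointly for any finite family of intervals, in law and for all moments. Their proof expands the centered moments of $M$ by inclusion--exclusion and identifies the surviving terms with Wick pairings. It then passes to logarithms by conditioning on a compact set, using the finiteness of negative moments, and concludes by the method of moments. Several steps are referred to the thesis \cite{Koz06}. The result was carried over to the log S-fBM model in \cite{WMB}, by observing that the same proof applies, and has been developed further in \cite{ZBM1,ZBM2}. Expansions to all orders are derived in \cite{Ost}, as formal power series.

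Our proof is based on one observation. Put $F=\ln(M(I)/|I|)$. The Poincar\'e inequality controls the fluctuations of $F$ by $\lambda^2q$, where the ``overlap'' $q$ is the average of the covariance kernel under the normalized measure. Jensen's inequality in turn bounds $q$ by a multiple of $|F|$ plus a term with bounded moments. Each even moment of $F/\lambda$ is therefore bounded by a lower power of itself, and so is bounded. This treats both tails at once. The Gaussian limit is then identified by a second moment computation.

The ingredients are classical. The second moment computation is the beginning of the well known Wick expansion of the chaos (see \cite[Section 3.2]{Jeg}). Bounding the variance of a free energy by an overlap is standard for spin glasses \cite{Cha}. Overlap estimates have also been combined with Gaussian concentration to control lower tails of partition functions \cite{Tal,CH}. One could reach our moment bound by combining Nelson's hypercontractivity theorem \cite{Nel} with uniform bounds on negative moments (for the latter see \cite{RV10,GHSS,LX}). Our argument uses neither.

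We also reprove the main statistical result of \cite{BKM}, its Theorem 10, on the estimation of $\lambda^2$ from high frequency data. The proof in \cite{BKM} separates six types of covariance terms and gives the details for one of them. Here the statistic is written as a sum of squared differences, and its variance is bounded by splitting the noise at the sampling scale. Related limit theorems, for power variations instead of logarithms, can be found in \cite{Duv,LS}.

Section \ref{sec:def} fixes the notation and recalls the Poincar\'e inequality. Section \ref{sec:agg} proves the approximation theorem from two lemmas, which are established in Appendices \ref{app:two} and \ref{app:log}. Section \ref{sec:est} and Appendix \ref{app:var} deal with estimation. Section \ref{sec:conc} concludes.

\section{Definitions and basic properties}
\label{sec:def}

\subsection{The cascade and the renormalized magnitude}

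Throughout, $\gamma=2\lambda>0$, intervals are bounded and of positive length, and $\|\cdot\|_p$ is the norm of $L^p(\Prob)$.

Let $\mathcal W$ be a centered Gaussian white noise on $\{(x,r):x\in\mathbb R,\ r>0\}$ with control measure $r^{-2}dx\,dr$. Let $w(x,r)$ be the closed interval with center $x$ and length $\min(r,T)$. For $0<l\le T$ put
\[
G_l(t)=\mathcal W\big(\{(x,r):r\ge l,\ t\in w(x,r)\}\big).
\]
This is a stationary centered Gaussian process with variance $\sigma_l^2=1+\ln(T/l)$. It has a continuous version, since $\E(G_l(s)-G_l(t))^2\le 2|s-t|/l$. Its covariance is
\begin{equation}
\label{eq:cone}
K_l(s,t)=\int_{r\ge l}\mathbf 1_{w(x,r)}(s)\,\mathbf 1_{w(x,r)}(t)\,\frac{dx\,dr}{r^2},
\end{equation}
and as $l\downarrow0$,
\[
0\le K_l(s,t)\uparrow K(s,t)=\ln_+\frac{T}{|s-t|}.
\]
The process $\omega_{l,T}$ of \cite{BKM} is $\lambda G_l-\lambda^2\sigma_l^2$. Define
\[
M_l(dt)=e^{\gamma G_l(t)-\gamma^2\sigma_l^2/2}\,dt,\qquad \Omega_l(I)=\int_IG_l(t)\,dt .
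\]
As $l$ decreases, $M_l(I)$ is a positive martingale and $\Omega_l(I)$ is a martingale bounded in $L^2$. Their almost sure limits are the cascade $M(I)$ and the \emph{renormalized magnitude} $\Omega(I)$. The family $\Omega$ is centered Gaussian and does not depend on $\lambda$. Its covariance is $\Cov[\Omega(I),\Omega(J)]=\int_I\int_JK$. We write
\[
m_I=\frac{M(I)}{|I|},\qquad F_I=\ln m_I,\qquad \Ob_I=\frac{\Omega(I)}{|I|}.
\]

The multifractal random walk is $X(t)=B(M[0,t])$, where $B$ is a Brownian motion independent of $\mathcal W$.

\subsection{Properties}

The following standard facts hold for $\lambda^2<1/2$. They are used only for the estimation problem.
\begin{itemize}
\item[(P1)] \emph{Scale invariance} \cite{BM03}. The measure $M$ is stationary, and the law of $\{M(TJ)/T\}_J$ does not depend on $T$. For $0<s\le1$, the family $\{M(sJ)\}_{J\subset[0,T]}$ has the law of $\{s\,e^{\Gamma}M(J)\}_{J\subset[0,T]}$, where $\Gamma$ is Gaussian, independent of $M$, and has variance $\gamma^2\ln(1/s)$.
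\item[(P2)] \emph{Negative moments} \cite{RV10}. $\E M(I)^{-p}<\infty$ for all $p>0$. Since $\E M(I)\le|I|$, it follows that $F_I$ has finite moments of all orders.
\end{itemize}

\subsection{The Poincar\'e inequality}

For a standard Gaussian vector $\xi$ and a $C^1$ function $\phi$, one has $\Var\phi(\xi)\le\E|\nabla\phi(\xi)|^2$ \cite[Theorem 3.20]{BLM}. We use this inequality in the following form.

\begin{Pp}
\label{pp:poincare}
Let $\pi_1,\dots,\pi_k$ be nonzero finite deterministic measures on a compact interval. Put
\[
\Lambda_j=\ln\int e^{\gamma G_l}\,d\pi_j,\qquad \nu_j=e^{\gamma G_l-\Lambda_j}\,\pi_j,
\]
so that each $\nu_j$ is a probability measure. For every polynomial $P$ in $k$ variables,
\begin{equation}
\label{eq:poincare}
\Var P(\Lambda)\le\gamma^2\,\E\iint K_l\,d\eta\,d\eta,\qquad\text{where}\quad\eta=\sum_j\partial_jP(\Lambda)\,\nu_j .
\end{equation}
\end{Pp}

\begin{IEEEproof}
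Replace $G_l$ by its piecewise linear interpolation on a finite grid. This can be written $\sum_i\xi_ie_i(t)$, with $\xi$ standard Gaussian and $e_i$ deterministic. Its covariance is $\sum_ie_i(s)e_i(t)$, and $\partial_{\xi_i}P(\Lambda)=\gamma\int e_i\,d\eta$. So \eqref{eq:poincare} is the inequality recalled above. As the mesh tends to zero, paths and covariances converge uniformly. Dominated convergence applies, because every term is bounded by a polynomial in $\sup|G_l|$, which has all moments.
\end{IEEEproof}

\section{Aggregation properties}
\label{sec:agg}

\subsection{Convergence towards the renormalized magnitude}

\begin{Th}[Small intermittency limit]
\label{th:main}
For every interval $I$ and every $1\le p<\infty$, one has $F_I/2\lambda\to\Ob_I$ in $L^p$ as $\lambda\to0$. For arbitrary intervals $I_1,\dots,I_n$,
\begin{equation}
\label{eq:law}
\left(\frac1{2\lambda}\ln\frac{M(I_j)}{|I_j|}\right)_{j\le n}\ \overset{\mathcal L}{\longrightarrow}\ \left(\frac{\Omega(I_j)}{|I_j|}\right)_{j\le n}
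\end{equation}
and
\begin{equation}
\label{eq:mom}
\E\prod_{j=1}^n\ln\frac{M(I_j)}{|I_j|}=(2\lambda)^n\,\E\prod_{j=1}^n\frac{\Omega(I_j)}{|I_j|}+O(\lambda^{n+1}).
\end{equation}
\end{Th}

The intervals may overlap, coincide, or be longer than $T$. Statement \eqref{eq:law} is Theorem 2 of \cite{BKM}. Statement \eqref{eq:mom}, with error $o(\lambda^n)$, is their Theorem 3 in the precise form given by their Propositions 12 and 13.

\begin{IEEEproof}
Fix $I$ and drop it from the notation. Lemma \ref{lm:two} (Appendix \ref{app:two}) and Lemma \ref{lm:log} (Appendix \ref{app:log}) give
\[
\|m-1\|_2=O(\gamma),\qquad\|m-1-\gamma\Ob\|_2=O(\gamma^2),\qquad\|F\|_p=O(\gamma)\ \text{ for all }p<\infty .
\]
Since $m=e^F$, Taylor's formula gives $0\le m-1-F\le\frac12F^2(1+m)$. By H\"older's inequality,
\begin{equation}
\label{eq:taylor}
\|m-1-F\|_{3/2}\le\tfrac12\|F\|_{12}^2\,\|1+m\|_2=O(\gamma^2).
\end{equation}
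Hence $f=F/\gamma$ satisfies $\|f-\Ob\|_{3/2}=O(\gamma)$. As $f$ is bounded in every $L^p$, it converges to $\Ob$ in every $L^p$. This implies \eqref{eq:law}. For \eqref{eq:mom}, write
\[
\prod_jf_{I_j}-\prod_j\Ob_{I_j}=\sum_j(f_{I_j}-\Ob_{I_j})\prod_{i<j}f_{I_i}\prod_{i>j}\Ob_{I_i}.
\]
In each term the first factor is $O(\gamma)$ in $L^{3/2}$, and the product of the others is bounded in $L^3$.
\end{IEEEproof}

\subsection{Mean and covariance of the logarithm of the measure}

\begin{Cr}
As $\lambda\to0$,
\[
\E F_I=-2\lambda^2\Var\Ob_I+o(\lambda^2),\qquad
\Cov[F_I,F_J]=4\lambda^2\Cov[\Ob_I,\Ob_J]+O(\lambda^3).
\]
\end{Cr}

\begin{IEEEproof}
The martingale $M_l(I)$ is bounded in $L^2$ by Lemma \ref{lm:two}, so $\E m=1$ and $-\E F=\E(e^F-1-F)$. The variable $(e^F-1-F)/\gamma^2$ tends to $\Ob^2/2$ in probability, and it is bounded in $L^{3/2}$ by \eqref{eq:taylor}. This gives the mean. The covariance then follows from \eqref{eq:mom}.
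\end{IEEEproof}

From now on $I_k=[(k-1)\tau,k\tau]$. If $n\ge0$ and $(n+1)\tau\le T$, then
\begin{equation}
\label{eq:g}
\Cov[\Ob_{I_k},\Ob_{I_{k+n}}]=\ln\frac T\tau+g(n),\qquad g(n)=-\int_0^1\!\!\int_0^1\ln|n+u-v|\,du\,dv .
\end{equation}
One has $g(0)=3/2$, and $g$ is strictly decreasing on $n\ge1$.

The results pass directly to the random walk. Indeed,
\begin{equation}
\label{eq:Z}
Z_k:=\ln|X(k\tau)-X((k-1)\tau)|=\tfrac12\ln\tau+\tfrac12F_{I_k}+\ln|\epsilon_k|,
\end{equation}
where the $\epsilon_k$ are i.i.d.\ centered Gaussian variables independent of $\mathcal W$.

\section{Parameter estimation}
\label{sec:est}

In the high frequency regime the walk is observed on a fixed interval $[0,L]$, with step $\tau=L/N$ and $N\to\infty$. Put $U_k=Z_k-\frac1N\sum_{j=1}^NZ_j$. For distinct positive integers $n,n'$, the estimator of \cite{BKM} is\footnote{With the function $f$ of \cite[Proposition 10]{BKM}, one has $g(n)=\frac32+f(n)-\ln n$. Section IV-C of \cite{BKM} prints $g(n)=f(n)+\ln n$. That sign has to be corrected to agree with their Proposition 10. The correction does not affect the order of the variance.}
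\[
\widehat{\lambda^2}=\frac{\widehat R[n]-\widehat R[n']}{g(n)-g(n')},\qquad
\widehat R[n]=\frac1N\sum_{k=1}^{N-n-1}U_kU_{k+n}.
\]

\begin{Th}[High frequency estimation]
\label{th:est}
Let $\lambda^2<1/2$ and $L>0$. There is a number $b$, depending only on $\lambda,n,n'$, such that as $N\to\infty$,
\[
\Var\widehat{\lambda^2}=O(1/N),\qquad\E\,\widehat{\lambda^2}=b+O(\ln N/N).
\]
Moreover $b=\lambda^2+O(\lambda^3)$ as $\lambda\to0$.
\end{Th}

Thus the estimator converges in $L^2$ and its asymptotic bias is $o(\lambda^2)$. This is Theorem 10 of \cite{BKM}, without the factor $\ln N$ in the variance.

\begin{IEEEproof}
Take $N$ so large that $(\max(n,n')+1)\tau\le T$. Put
\[
D_k=Z_{k+n}-Z_k,\qquad S_n=\sum_{k=1}^{N-n-1}D_k^2 .
\]
By \eqref{eq:Z} and (P1), the law of $D_k$ depends only on $n$ and $\lambda$. By (P2), it has all moments. Write $v_n=\E D_k^2$.

From $2U_kU_{k+n}=U_k^2+U_{k+n}^2-D_k^2$ we get
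\[
2N\widehat R[n]=2\sum_{k=1}^NU_k^2-S_n-\Delta_n,
\]
where $\Delta_n$ is a sum of $2(n+1)$ boundary terms of the form $U_k^2$. By (P1) with $s=\tau/T$ and (P2),
\[
\|U_k\|_4\le2\|Z_1-\E Z_1\|_4=O(\sqrt{\ln N}).
\]
Consequently
\[
\Big\|\widehat R[n]-\widehat R[n']-\frac{S_{n'}-S_n}{2N}\Big\|_2=O(\ln N/N).
\]
Now $\E S_n=(N-n-1)v_n$, and $\Var S_n=O(N)$ by Lemma \ref{lm:var} (Appendix \ref{app:var}). The two estimates follow, with
\[
b=\frac{v_{n'}-v_n}{2\,(g(n)-g(n'))}.
\]
Finally, compute $v_n$ with $\tau=T/(n+1)$. Equations \eqref{eq:Z}, \eqref{eq:mom} and \eqref{eq:g} give
\[
v_n=2\Var\ln|\epsilon_1|+2\lambda^2\,(g(0)-g(n))+O(\lambda^3),
\]
and so $b=\lambda^2+O(\lambda^3)$.
\end{IEEEproof}

\section{Conclusions and prospects}
\label{sec:conc}

The small intermittency theorem follows from a second moment and a self-bounding estimate for the overlap. The only properties of the kernel that enter are $0\le K_l\le K$ and the local integrability of $e^{K/2}$. In particular scale invariance plays no role, and the same proof covers the log S-fBM measures of \cite{WMB}. For the estimator, the bound of Lemma \ref{lm:var} is uniform in $L$, which should make it useful in mixed asymptotic regimes. We have not addressed a central limit theorem for $\widehat{\lambda^2}$, nor cascades with non-Gaussian weights.

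\appendices

\section{Second moment of the measure}
\label{app:two}

In Appendices \ref{app:two} and \ref{app:log} the interval $I$ is fixed and $\mu$ is the uniform probability on $I$. Put
\[
A=\iint e^{K/2}\,d\mu\,d\mu\in[1,\infty),\qquad a=2\sqrt A,\qquad m_l=\frac{M_l(I)}{|I|},\qquad\Ob_l=\frac{\Omega_l(I)}{|I|}.
\]

\begin{Lm}
\label{lm:two}
If $\gamma^2\le1/2$, then for every $l$,
\[
\|m_l-1\|_2\le a\gamma,\qquad\|m_l-1-\gamma\Ob_l\|_2\le a\gamma^2 .
\]
The same bounds hold for $m_I$ and $\Ob_I$.
\end{Lm}

\begin{IEEEproof}
Let $Y(t)=e^{\gamma G_l(t)-\gamma^2\sigma_l^2/2}$. Then $\E[Y(s)Y(t)]=e^{\gamma^2K_l(s,t)}$ and $\E[Y(s)G_l(t)]=\gamma K_l(s,t)$. Hence
\[
\E(m_l-1)^2=\iint\big(e^{\gamma^2K_l}-1\big)\,d\mu\,d\mu,\qquad
\E(m_l-1-\gamma\Ob_l)^2=\iint\big(e^{\gamma^2K_l}-1-\gamma^2K_l\big)\,d\mu\,d\mu .
\]
Comparing power series shows that the integrands are at most $2\gamma^2e^{K/2}$ and $4\gamma^4e^{K/2}$. Fatou's lemma gives the bounds in the limit $l\to0$.
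\end{IEEEproof}

\section{Moments of the logarithm of the measure}
\label{app:log}

\begin{Lm}
\label{lm:log}
For every integer $n\ge1$ there is a constant $C$, depending only on $n$ and $A$, such that $\|F_I\|_{2n}\le C\gamma$ whenever $\gamma\le1/(4a)$.
\end{Lm}

\begin{IEEEproof}
By Fatou's lemma it is enough to bound $f=\gamma^{-1}\ln m_l$ uniformly in $l$. Put $x=\|f\|_{2n}$. This is finite, since $|f|\le\sup_I|G_l|+\gamma\sigma_l^2/2$. Note that $\gamma\le1/8$. We estimate the two terms of
\begin{equation}
\label{eq:split}
x^{2n}=(\E f^n)^2+\Var f^n .
\end{equation}

\emph{The mean.} By Lemma \ref{lm:two} and Chebyshev's inequality, $|m_l-1|\le2a\gamma\le\frac12$ with probability at least $3/4$. On this event $|\ln m_l|\le2|m_l-1|$, so $|f|\le4a$. Applying Cauchy--Schwarz on the complement, we obtain $|\E f^n|\le(4a)^n+\frac12x^n$. Therefore
\begin{equation}
\label{eq:mean}
(\E f^n)^2\le2(4a)^{2n}+\tfrac12x^{2n}.
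\end{equation}

\emph{The variance.} Let $\nu$ be the probability measure $M_l/M_l(I)$ on $I$, and let $q=\iint K_l\,d\nu\,d\nu\ge0$ be the overlap. Apply Proposition \ref{pp:poincare} with $\pi_1=e^{-\gamma^2\sigma_l^2/2}\mu$ and $P(\Lambda)=(\Lambda/\gamma)^n$, and then H\"older's inequality:
\begin{equation}
\label{eq:var}
\Var f^n\le n^2\,\E\big[f^{2n-2}q\big]\le n^2x^{2n-2}\,\|q\|_n .
\end{equation}
By Jensen's inequality,
\[
e^{q/4}\le\iint e^{K_l/4}\,d\nu\,d\nu=\frac{Q}{m_l^2},\qquad\text{where}\quad Q=\frac1{|I|^2}\int_I\int_Ie^{K_l/4}\,dM_l\,dM_l .
\]
Thus $q\le4\ln_+Q+8\gamma|f|$. Moreover
\[
\E Q=\iint e^{(1/4+\gamma^2)K_l}\,d\mu\,d\mu\le A .
\]
Since $(\ln_+Q)^n\le n!\,Q$, we have $\|\ln_+Q\|_n\le nA$. As $8\gamma\le1$, it follows that
\begin{equation}
\label{eq:q}
\|q\|_n\le4nA+x .
\end{equation}

Inserting \eqref{eq:mean}, \eqref{eq:var} and \eqref{eq:q} into \eqref{eq:split} gives
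\[
x^{2n}\le4(4a)^{2n}+2n^2x^{2n-2}\,(4nA+x).
\]
The right side is a polynomial of degree $2n-1$ in $x$ whose coefficients depend only on $n$ and $A$. Hence $x$ is bounded in terms of $n$ and $A$.
\end{IEEEproof}

\section{Variance of the sum of squared differences}
\label{app:var}

\begin{Lm}
\label{lm:var}
If $\lambda^2<1/2$ and $(n+1)\tau\le T$, then
\[
\Var S_n\le N\Big[(2n+3)\,\E D_1^4+4(n+1)(n+2)\,\gamma^2\,\E D_1^2\Big].
\]
\end{Lm}

\begin{IEEEproof}
Put $G=G_\tau$ and write $M=e^{\gamma G-\gamma^2\sigma_\tau^2/2}M'$. Since $G$ is continuous, $M'$ is the limit of the measures built from $G_l-G_\tau$, so it depends only on the noise at scales $r<\tau$. Hence $H=(M',(\epsilon_k)_k)$ is independent of $G$. Also, the restrictions of $M'$ to two sets at distance at least $\tau$ are independent.

The variable $S=S_n$ is a function of $G$ and $H$, and the Efron--Stein inequality \cite[Theorem 3.1]{BLM} for these two blocks reads
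\begin{equation}
\label{eq:es}
\Var S\le\E\Var(S\mid G)+\E\Var(S\mid H).
\end{equation}
(It follows from the law of total variance and the identity $\E[S\mid G]-\E S=\E\big[S-\E[S\mid H]\bigm|G\big]$.) Let $J_k=[(k-1)\tau,(k+n)\tau]$. This interval contains $I_k$ and $I_{k+n}$.

\emph{Small scales.} If $|j-k|\ge n+2$, then $J_j$ and $J_k$ are at distance at least $\tau$. So $D_j$ and $D_k$ are independent given $G$. Bounding the remaining covariances by Cauchy--Schwarz gives
\[
\E\Var(S\mid G)\le(2n+3)N\,\E D_1^4 .
\]

\emph{Large scales.} Given $H$, apply Proposition \ref{pp:poincare} with $l=\tau$ and with $\pi_k$ the restriction of $M'$ to $I_k$, which is nonzero by (P2). Then
\[
D_k=\tfrac12(\Lambda_{k+n}-\Lambda_k)+\ln|\epsilon_{k+n}/\epsilon_k|,
\]
so $S$ is a polynomial in $\Lambda$ and $\eta=\sum_kD_k(\nu_{k+n}-\nu_k)$. By \eqref{eq:cone},
\[
\iint K_\tau\,d\eta\,d\eta=\int_{r\ge\tau}\Big(\sum_kD_k\,c_k(x,r)\Big)^2\,\frac{dx\,dr}{r^2},\qquad
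c_k(x,r)=(\nu_{k+n}-\nu_k)\big(w(x,r)\big)\in[-1,1].
\]
If $w(x,r)$ contains $J_k$ or is disjoint from it, then $c_k(x,r)=0$. So $c_k(x,r)\ne0$ forces an endpoint of $w(x,r)$ to lie in $J_k$. This has two consequences. For each $(x,r)$, at most $2(n+2)$ of the $c_k$ are nonzero. For each $k$,
\[
\int_{r\ge\tau}c_k^2\,\frac{dx\,dr}{r^2}\le2|J_k|\int_\tau^\infty\frac{dr}{r^2}=2(n+1).
\]
By Cauchy--Schwarz, $\iint K_\tau\,d\eta\,d\eta\le4(n+1)(n+2)\sum_kD_k^2$. Therefore
\[
\E\Var(S\mid H)\le4(n+1)(n+2)\,\gamma^2N\,\E D_1^2 ,
\]
and \eqref{eq:es} gives the result.
\end{IEEEproof}

\end{document}
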